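# Gaussian Smoothing Has the Optimal Competitive Ratio: Assessing Randomized Mechanisms on Every Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Wang, Li and Xu assessed smoothing mechanisms by the worst-case magnitude of the noise needed for Rényi ($D_{MR}$) robustness. Their criterion leaves open whether a mechanism designed for a particular data distribution can do much better than Gaussian noise followed by a denoiser. We answer this question in every dimension. For $\ell_2$ perturbations and every $\kappa\ge5$, denoised Gaussian smoothing has at most $\kappa^2/(\kappa^2-1)$ times the mean squared error of any mechanism that is $\kappa$ times more robust. This holds for every data distribution, and even at every input. The constant is exact: as the dimension grows, no data-independent mechanism achieves a smaller one. For an arbitrary norm, we show that the loss in radius needed to compete with all data-dependent mechanisms is, up to a universal constant, the Banach–Mazur distance to Euclidean space. A Gaussian mechanism attains it. For $\ell_\infty$ this loss is $\Theta(\sqrt d)$, whereas the Exponential mechanism loses at least $d/3$.

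## 1 Introduction

Adversarial examples have defeated most heuristic defenses of neural networks. Randomized smoothing [2, 3, 4] is a certified defense that scales to large models. It is now often used to purify inputs: Gaussian noise is added, a denoiser trained on the data removes it, and the result goes to an ordinary classifier [5, 6].

Zheng et al. [1] asked whether Gaussian noise is the right choice. They fixed a level of robustness and compared the magnitude of Gaussian noise with a lower bound for all additive mechanisms, leaving a gap of $O(\sqrt{\log d})$. Their comparison treats all inputs alike. Real data are structured, and a robust mechanism may exploit that structure in a nonlinear way. This raises two questions. On a given data distribution, how much can an arbitrary robust mechanism gain over denoised Gaussian smoothing? And does some other mechanism, fixed before the data are known, compete better than the Gaussian one?

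We study these questions through competitive analysis. The mechanism under assessment is fixed, and only its denoiser may depend on the data. Its competitor may depend on the data in any way. Our contributions are as follows.

- For $\ell_2$ robustness, the Gaussian mechanism is within a factor $\kappa^2/(\kappa^2-1)$ in mean squared error of every competitor that is $\kappa\ge5$ times more robust (Theorem 1). At $\kappa=5$ the excess is below $4.2\%$.
- No mechanism has a smaller dimension-free ratio (Theorem 2). The Gaussian mechanism is therefore exactly optimal for this criterion.
- For every norm, a Gaussian mechanism matches all high quantiles of a competitor's error up to a constant factor, at every input. Its loss in radius is optimal up to a universal constant (Theorems 4 and 5).
- The Exponential mechanism is worse than the Gaussian one for $\ell_\infty$ by a factor of order at least $\sqrt d$ (Theorem 3).

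All proofs are in the Appendix.

## 2 Related Work

There are three relevant lines of work. The first gives worst-case limits on smoothing noise [1, 8, 9, 10]. Pathak and Zhivotovskiy [17], building on Zadik [18], proved the majorizing-measure lower bound for every noise whose translates obey a quadratic KL bound. This gives constant-factor optimality of the Gaussian among such additive noises. These results concern the noise itself, before any denoising.

The second line is in differential privacy, where $D_{MR}$ robustness is zero-concentrated privacy [11]. Gaussian-based mechanisms are known to be nearly optimal for the worst-case error of a workload [14] and among unbiased mechanisms [15]. The Gaussian mechanism is also asymptotically optimal among additive noises in a high-privacy regime [16]. None of these results compares it with all biased mechanisms on each distribution.

The third line is closest to ours. Ghosh, Roughgarden and Sundararajan [12] showed that, for one counting query under pure privacy, a single mechanism followed by postprocessing is optimal for every prior. Brenner and Nissim [13] showed that this exact property fails for sums and histograms. To our knowledge, our theorems are the first dimension-free approximate version of it.

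Our proofs use several known ideas. The MMSE integral is from [19], and its combination with KL stability appears in [17]. Steps 1 and 2 in the proof of Theorem 1 adapt the pairwise information bounds of [20]. We also use Arimoto's strong converse argument [21], Birgé's estimators built from tests [22], and the averaging of Hilbert embeddings from [23].

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector, and $\Phi$ for the normal distribution function. Logarithms are natural. A *mechanism* is a Markov kernel on $\mathbb R^d$ with any output space. A *purifier* is a mechanism with outputs in $\mathbb R^d$. A *denoiser* is a possibly randomized map from outputs to $\mathbb R^d$. Data distributions have finite second moments, and

$$\operatorname{mmse}_X(\sigma)=\mathbb E\big|X-\mathbb E[X\mid X+\sigma G]\big|^2 .$$

We use three standard facts.

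**Gaussian observations [19, 24].** Let $Y_t=tX+B_t$, where $B$ is a Brownian motion independent of $X$. Then $Y_t$ is sufficient for $X$ given $(Y_s)_{s\le t}$. Put $\hat X_t=\mathbb E[X\mid Y_t]$ and $m(t)=\mathbb E|X-\hat X_t|^2$. For $s\le t$,

$$2I(X;Y_t)=\int_0^t m,\qquad \mathbb E|\hat X_t-\hat X_s|^2=m(s)-m(t).\tag{1}$$

The innovation $\tilde B_t=Y_t-\int_0^t\hat X_s\,ds$ is a Brownian motion in the filtration of $Y$.

**Variational bounds.** For every kernel $Q$, and every function $h$ for which the terms are integrable,

$$I(U;V\mid W)\le \mathbb E\,\mathrm{KL}(P_{V\mid U,W}\,\|\,Q_W),\tag{2}$$

$$I(U;V)\ge-\mathbb E\log\int e^{h(u,V)-h(U,V)}P_U(du).\tag{3}$$

**Compactness [25].** Let $Z$ be a nondegenerate Gaussian vector, and let $K=\mathbb R^d\cup\{\infty\}$ be the one-point compactification. The kernels $\mathcal D$ from $\mathbb R^d$ to $K$, modulo null sets, form a compact set in the Young-measure topology. For every $x$ and every lower semicontinuous $\ell:K\to[0,\infty]$, the map $\mathcal D\mapsto\mathbb E\,\ell(\mathcal D(x+Z))$ is lower semicontinuous. We give the output $\infty$ infinite error, so replacing it by $0$ never hurts.

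## 4 Framework Overview

### 4.1 Main Definitions

Following [1], a mechanism $\mathcal M$ is $(r,D_{MR},\|\cdot\|,\epsilon)$-robust if its Rényi divergences satisfy $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\alpha\epsilon$ for all $\alpha>1$ and all $\|x-x'\|\le r$.

**Definition 1 (Robustness Level).** A mechanism is *$\sigma$-robust* if it is $(r,D_{MR},\|\cdot\|,r^2/2\sigma^2)$-robust for every $r>0$. It is *weakly $\sigma$-robust* if this holds for some $0<r\le\sigma$.

Multiplying $\sigma$ by $\kappa$ multiplies the radius at each $\epsilon$ by $\kappa$. The mechanism $x+\sigma G$ is $\sigma$-robust for $\ell_2$. The Exponential mechanism, whose noise has density proportional to $e^{-\|z\|_\infty/\sigma}$, is $\sigma$-robust for $\ell_\infty$ [1]. Both notions are preserved by postprocessing.

### 4.2 Consequences of Robustness

A $\sigma$-robust mechanism satisfies $\mathrm{KL}(\mathcal M(x)\|\mathcal M(x'))\le\|x-x'\|^2/2\sigma^2$. Weak robustness already makes all output laws mutually absolutely continuous. It also has the following consequence.

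**Lemma 1.** Let $\mathcal M$ be weakly $\sigma$-robust. If $\Pr[\mathcal M(y)\in A]\ge0.9$ and $\Pr[\mathcal M(x)\in A]\le0.1$, then
$$\Pr[\mathcal M(x)\in A]\ge e^{-5\|x-y\|^2/\sigma^2}.$$

### 4.3 Assessment of Randomized Mechanisms

**Definition 2 (Competitive Ratio).** Let $\mathcal M$ be $\sigma$-robust for $\ell_2$. Its ratio $\Gamma(\mathcal M,\kappa)$ is the least $\Gamma$ such that
$$\inf_{\mathcal D}\mathbb E|\mathcal D(\mathcal M(X))-X|^2\le\Gamma\,\mathbb E|\mathcal P(X)-X|^2$$
for every data distribution and every $\kappa\sigma$-robust purifier $\mathcal P$.

Certificates depend on tail probabilities, so we also use a metric based on tails. It applies to any norm.

**Definition 3 (Universality).** A mechanism $\mathcal M$ *dominates* a purifier $\mathcal P$ with dilation $L$ if there is one denoiser $\mathcal D$ such that
$$\Pr\big[\|\mathcal D(\mathcal M(x))-x\|>Lt\big]\le\Pr\big[\|\mathcal P(x)-x\|>t\big]\tag{4}$$
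for all $x$ and all $t\ge0$ at which the right side is at most $0.1$. A weakly $\sigma$-robust $\mathcal M$ is *$\kappa$-universal* if it dominates every $\kappa\sigma$-robust purifier with some finite dilation.

## 5 Assessing Mechanisms for $\ell_2$-norm Robustness

We first bound the ratio of the Gaussian mechanism and then give the matching criterion. The upper bound needs only a KL assumption on the competitor.

**Theorem 1 (Gaussian Mechanism for $\ell_2$).** Let $\kappa\ge5$ and $b\ge0$. Suppose a purifier $\mathcal P$ satisfies
$$\mathrm{KL}(\mathcal P(x)\|\mathcal P(x'))\le\frac{|x-x'|^2+b}{2\kappa^2\sigma^2}\qquad\text{for all }x,x'.$$

(a) For every data distribution,
$$\operatorname{mmse}_X(\sigma)\le\frac{\kappa^2\,\mathbb E|\mathcal P(X)-X|^2+b}{\kappa^2-1}.$$

(b) There is one denoiser $\mathcal D$ such that, for every $x\in\mathbb R^d$,
$$\mathbb E|\mathcal D(x+\sigma G)-x|^2\le\frac{\kappa^2\,\mathbb E|\mathcal P(x)-x|^2+b}{\kappa^2-1}.$$

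Every $\kappa\sigma$-robust purifier satisfies the assumption with $b=0$. Taking $\kappa=5$ gives a criterion for each individual dataset.

**Corollary 1.** The least mean squared error $\mathrm{OPT}_X(\sigma)$ of a $\sigma$-robust purifier satisfies
$$\tfrac{24}{25}\operatorname{mmse}_X(\sigma/5)\le\mathrm{OPT}_X(\sigma)\le\operatorname{mmse}_X(\sigma).$$

The function $\operatorname{mmse}_X$ is the optimal denoising loss of a diffusion model. This one curve therefore describes what all robust purifiers can achieve.

**Remark 1.** The parameter $b$ covers robustness at a single radius. Let $\gamma>0$, and suppose $\mathcal P$ is weakly $\sqrt{1+\gamma}\,\kappa\sigma$-robust at radius $r$. Group privacy [11] multiplies $\epsilon$ by $k^2$ at radius $kr$. Since $(s+r)^2\le(1+\gamma)(s^2+r^2/\gamma)$, the assumption holds with $b=r^2/\gamma$.

**Theorem 2 ($\ell_2$ Criterion).** Let $\kappa\ge1$ and $\Gamma<\kappa^2/(\kappa^2-1)$, where the bound is infinite for $\kappa=1$. For $d\ge d_0(\kappa,\Gamma)$, every $\sigma$-robust mechanism on $\mathbb R^d$ has $\Gamma(\mathcal M,\kappa)>\Gamma$.

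Hence, for every $\kappa\ge5$,
$$\lim_{d\to\infty}\ \inf_{\mathcal M}\Gamma(\mathcal M,\kappa)=\lim_{d\to\infty}\Gamma(x+\sigma G,\kappa)=\frac{\kappa^2}{\kappa^2-1}.$$

Theorem 2 also shows that both relaxations in Definition 2 are necessary. With no loss in radius, no mechanism has a dimension-free ratio. With any finite loss in radius, no mechanism has ratio $1$ in high dimension.

## 6 Assessing Mechanisms for $\ell_\infty$-norm and General Robustness

In this section the same norm measures perturbations and errors. We begin with the Exponential mechanism.

**Theorem 3 (Exponential Mechanism).** For $\ell_\infty$, the Exponential mechanism is not $\kappa$-universal for any $\kappa\le d/3$.

Let $\beta$ be the Banach–Mazur distance from $(\mathbb R^d,\|\cdot\|)$ to Euclidean space. For $\ell_p$ it equals $d^{|1/2-1/p|}$.

**Theorem 4 (Criterion for Every Norm).** If a $\sigma$-robust mechanism is $\kappa$-universal, then $\kappa\ge\beta/4$.

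Choose linear coordinates in which $|v|\le\|v\|\le\beta|v|$. In these coordinates, $x+\sigma G$ is $\sigma$-robust for $\|\cdot\|$.

**Theorem 5 (Gaussian Mechanism for Every Norm).** This Gaussian mechanism dominates every weakly $16\beta\sigma$-robust purifier with dilation $20$. In particular, it is $16\beta$-universal.

So for every norm the Gaussian loss in radius is within a factor $64$ of the best possible. The tail bound also controls the expected magnitude, which for $\ell_\infty$ is the metric of [1]. Moreover, on a given distribution the denoiser need not know its competitor.

**Corollary 2.** Let $\mathcal P$ be as in Theorem 5. The denoiser of that theorem satisfies
$$\mathbb E\|\mathcal D(x+\sigma G)-x\|\le200\,\mathbb E\|\mathcal P(x)-x\|\qquad\text{for every }x.$$
If $X'$ is drawn from the posterior of $X$ given $X+\sigma G$, then for every $t\ge0$,
$$\Pr[\|X'-X\|>40t]\le20\Pr[\|\mathcal P(X)-X\|>t].$$

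Posterior sampling is the ideal form of diffusion purification [7]. For $\ell_2$ it is thus optimal up to constants among all robust purifiers, on every distribution.

**Remark 2.** For $\ell_p$, the criterion holds up to a constant even if the assessed mechanism is robust at only one radius. See Appendix D.

## 7 Conclusion

Against competitors tailored to the data, the Gaussian mechanism has exactly the best dimension-free ratio for $\ell_2$ when $\kappa\ge5$. For every norm, it has the best loss in radius up to a universal constant. The exact ratio for $1<\kappa<5$ remains open. Like the metric of [1], ours measure how far a mechanism moves its input. They do not compare the accuracy of arbitrary robust classifiers, and we make no claim about the cost of computing the denoisers.

## Appendix A: Omitted Proofs in Section 4

**Proof of Lemma 1.** Let $r\le\sigma$ be the radius in Definition 1, and put $h(x)=\sqrt{2\log(1/\Pr[\mathcal M(x)\in A])}$. For $\|x-x'\|\le r$ and $\alpha>1$, Hölder's inequality and the Rényi bound give
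$$h(x)^2\le\frac{\alpha}{\alpha-1}h(x')^2+\alpha\frac{r^2}{\sigma^2}.$$
Minimizing over $\alpha$ gives $h(x)\le h(x')+r/\sigma$.

Put $s=\|x-y\|/\sigma$. Dividing the segment from $y$ to $x$ into steps of length at most $r$, we obtain
$$h(x)\le h(y)+s+1\le s+1.46.$$
Since $h(x)\ge2.14$, we have $s\ge0.68$. Hence $h(x)\le3.15s$, and $h(x)^2/2\le5s^2$. ∎

## Appendix B: Omitted Proofs in Section 5

**Proof of Theorem 1(a).** Rescale so that $\kappa\sigma=1$, and put $T=\kappa^2\ge25$. In the notation of (1), $\operatorname{mmse}_X(\sigma)=m(T)$. Let $U=\mathcal P(X)$, generated with fresh randomness. Define
$$v=T-8,\qquad \hat X=\hat X_v,\qquad V=\frac{Y_T-Y_v}{8},\qquad g(t)=m(t)-m(T).$$
The function $g$ is nonnegative and nonincreasing on $[0,T]$. Let $\mu$ be the law of $\hat X$, and set
$$\Lambda=-\mathbb E\log\int e^{-|z-\hat X|^2/2}\mu(dz).$$
This is finite by Jensen's inequality. We bound $I(X;U)$ through $\Lambda$, and then bound $\Lambda$ by the information shared by two Gaussian observations of $X$.

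*Step 1: $2I(X;U)\le2\Lambda+m(v)+b$.*

Using fresh randomness, draw $W$ from the probability measure
$$k_{\hat X}(dz)\propto e^{-|z-\hat X|^2/2}\mu(dz).$$
By the definition of this measure,
$$\mathbb E\,\mathrm{KL}(k_{\hat X}\|\mu)+\tfrac12\mathbb E|W-\hat X|^2=\Lambda.$$
Data processing and (2) give $I(X;W)\le\mathbb E\,\mathrm{KL}(k_{\hat X}\|\mu)$.

Next apply (2) with $Q_W$ equal to the law of $\mathcal P(W)$. This gives
$$2I(X;U\mid W)\le\mathbb E|X-W|^2+b=m(v)+\mathbb E|\hat X-W|^2+b.$$
The equality holds because $\mathbb E[X\mid Y_v,W]=\hat X$. The claim follows from $I(X;U)\le I(X;W)+I(X;U\mid W)$.

*Step 2: $\Lambda\le I(\hat X;V)+4g(v)$.*

The innovation process gives $V=\hat X+R+N$, where
$$R=\frac18\int_v^T(\hat X_s-\hat X_v)\,ds,\qquad N=\frac{\tilde B_T-\tilde B_v}{8}.$$
Here $N\sim\mathcal N(0,I_d/8)$ is independent of $\hat X$. By (1) and Jensen's inequality, $\mathbb E|R|^2\le g(v)$.

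Write $w=z-\hat X$. Since $2\langle R,w\rangle\le4|R|^2+|w|^2/4$,
$$|V-\hat X|^2-|V-z|^2=-|w|^2+2\langle R+N,w\rangle\le4|R|^2-\tfrac34|w|^2+2\langle N,w\rangle.$$
Apply (3) with $h(z,V)=-|V-z|^2$ to obtain
$$I(\hat X;V)\ge-4g(v)-\mathbb E\log\int e^{-\frac34|w|^2+2\langle N,w\rangle}\mu(dz).$$
Condition on $\hat X$ and move the expectation over $N$ inside the logarithm. Since $\mathbb Ee^{2\langle N,w\rangle}=e^{|w|^2/4}$, Jensen's inequality shows that the right side is at least $\Lambda-4g(v)$.

*Step 3: $2I(\hat X;V)\le\int_0^8g$.*

The observations $Y_v$ and $V$ are independent given $X$, and $(X,8V)$ has the law of $(X,Y_8)$. By sufficiency, $I(X;V\mid Y_v)=I(X;Y_T)-I(X;Y_v)$. Therefore
$$2I(\hat X;V)\le2I(Y_v;V)=2I(X;V)-2I(X;V\mid Y_v)=\int_0^8m-\int_v^Tm\le\int_0^8g.$$

*Step 4: conclusion.*

Since $v\ge17$, we have $9g(v)\le\int_8^{17}g$. Steps 1–3 and $m(v)=m(T)+g(v)$ give
$$2I(X;U)\le\int_0^8g+9g(v)+m(T)+b\le\int_0^Tg+m(T)+b.$$
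On the other hand, (2) with $Q_U=\mathcal N(TU,TI_d)$ gives $2I(X;Y_T\mid U)\le T\,\mathbb E|X-U|^2$. Thus
$$T\,m(T)+\int_0^Tg=2I(X;Y_T)\le2I(X;U)+T\,\mathbb E|X-U|^2.$$
Combining the last two displays, the integrals cancel, leaving
$$(T-1)\,m(T)\le T\,\mathbb E|X-U|^2+b.\qquad∎$$

**Proof of Theorem 1(b).** Let $c_x$ be the claimed bound, and let $R_x(\mathcal D)=\mathbb E|\mathcal D(x+\sigma G)-x|^2$. Ignore inputs with $c_x=\infty$.

Suppose no denoiser meets all the bounds. By compactness, there are a finite set $S$ and $\zeta>0$ such that no denoiser has $R_x\le c_x+\zeta$ for all $x\in S$. Consider the vectors in $\mathbb R^S$ that are coordinatewise at least some risk vector. They form a nonempty convex set that is closed under increasing coordinates and misses $(c_x+\zeta)_{x\in S}$.

A separating hyperplane therefore gives a probability distribution $\pi$ on $S$ with
$$\sum_x\pi_xR_x(\mathcal D)\ge\sum_x\pi_xc_x+\zeta$$
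for every denoiser with finite risks on $S$. The posterior mean for $\pi$ is bounded, so it is such a denoiser. This contradicts (a). ∎

**Proof of Theorem 2.** Rescale so that $\kappa\sigma=1$, and put $T=\kappa^2$. Fix $\gamma\in(0,1)$ and integers $n,N\ge2$. Set
$$B=\frac{2(1-\gamma)\log N}{T},\qquad A=2(1+\gamma)\log N-B>0.$$
For $d\ge n+N$, take orthonormal vectors $e_1,\dots,e_n,f_1,\dots,f_N$, and let $x_{ij}=\sqrt A\,e_i+\sqrt B\,f_j$. For a labeling $\lambda:[n]\to[N]$, let $X=x_{I,\lambda(I)}$ with $I$ uniform on $[n]$.

*The competitor.* Let $F_j(x)$ be the length of the projection of $x$ onto the span of $f_j$ and $\{e_i:\lambda(i)=j\}$. These subspaces are orthogonal, so $F:\mathbb R^d\to\mathbb R^N$ is $1$-Lipschitz. Hence the purifier
$$\mathcal P(x)=\sqrt B\,f_{\hat\jmath},\qquad \hat\jmath=\arg\max_j\,(F_j(x)+G_j),$$
is $1$-robust.

At $x_{i,\lambda(i)}$, the only nonzero coordinate of $F$ is $F_{\lambda(i)}=\sqrt{2(1+\gamma)\log N}$. The maximum of $N$ independent standard normals is $(1+o(1))\sqrt{2\log N}$ in probability. So $\hat\jmath=\lambda(i)$ with probability tending to $1$ as $N\to\infty$. Uniformly in $n$ and $\lambda$,
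$$\mathbb E|\mathcal P(X)-X|^2\le A+o(1)B.\tag{5}$$

*An arbitrary mechanism.* Let $\mathcal M$ be $\sigma$-robust. Let $q_1$ and $q_2$ be the best probabilities of guessing $I$ and $\lambda(I)$ from $\mathcal M(X)$. The squared length of a probability vector is at most its largest entry. Computing the posterior mean therefore gives
$$\inf_{\mathcal D}\mathbb E|\mathcal D(\mathcal M(X))-X|^2\ge A(1-q_1)+B(1-q_2).\tag{6}$$

Let $\nu$ be the law of $\mathcal M(0)$. Let $p_{ij}$ and $p_i$ be the $\nu$-densities of $\mathcal M(x_{ij})$ and $\mathcal M(\sqrt A\,e_i)$. The Rényi bound of order $2$ gives $\int p_{ij}^2\,d\nu\le H:=e^{T(A+B)}$. For every labeling,
$$q_1=\frac1n\int\max_ip_{i,\lambda(i)}\,d\nu\le\sqrt{H/n}.$$

Now choose the labels independently and uniformly. Put
$$\bar p_j=\frac1n\sum_ip_{ij},\qquad \bar p=\frac1n\sum_ip_i,\qquad \Delta_j=\frac1n\sum_i\Big(\mathbf 1_{\lambda(i)=j}-\frac1N\Big)p_{ij}.$$
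Then $q_2=\int\max_j(\bar p_j/N+\Delta_j)\,d\nu$. Independence of the labels gives
$$\mathbb E_\lambda\int\max_j|\Delta_j|\,d\nu\le\Big(\sum_j\mathbb E_\lambda\int\Delta_j^2\,d\nu\Big)^{1/2}\le\sqrt{H/n}.$$

Take $\alpha=1+\gamma$. The function $(a,b)\mapsto a^\alpha b^{1-\alpha}$ is jointly convex, and $|x_{ij}-\sqrt A\,e_i|^2=B$. Hence
$$\int\bar p_j^{\,\alpha}\bar p^{\,1-\alpha}\,d\nu\le e^{(\alpha-1)\alpha TB/2}.$$
By Hölder's inequality,
$$\frac1N\int\max_j\bar p_j\,d\nu\le\frac1N\Big(\sum_j\int\bar p_j^{\,\alpha}\bar p^{\,1-\alpha}\,d\nu\Big)^{1/\alpha}\le N^{-\gamma^3/(1+\gamma)}.$$
So some labeling has $q_2\le N^{-\gamma^3/(1+\gamma)}+\sqrt{H/n}$.

Take $N$ large and then $n$ large. These choices do not depend on $\mathcal M$. The lower bound on $\Gamma(\mathcal M,\kappa)$ given by (5) and (6) tends to
$$\frac{A+B}{A}=\frac{T(1+\gamma)}{T(1+\gamma)-(1-\gamma)}.$$
This exceeds $\Gamma$ when $\gamma$ is small enough. ∎

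## Appendix C: Omitted Proofs in Section 6

The lower bounds use one family of competitors. Let $s=\|y-y'\|>0$, and choose a linear functional $f$ of norm one with $f(y'-y)=s$. Let $g$ be standard normal. The *two-point purifier* outputs $y'$ if $f(x-y)+\kappa\sigma g>s/2$, and outputs $y$ otherwise.

This purifier is $\kappa\sigma$-robust. At each of $y$ and $y'$, it returns its input except with probability $\Phi(-s/2\kappa\sigma)$. For $s\ge3\kappa\sigma$ this probability is below $0.1$. Taking $t=0$ in (4), a $\kappa$-universal mechanism must then distinguish $y$ from $y'$ with both error probabilities at most $\Phi(-s/2\kappa\sigma)$.

**Proof of Theorem 3.** The Exponential noise is uniform on $[-R,R]^d$, where $R$ is a Gamma variable with shape $d+1$ and scale $\sigma$ [26]. A shift by $se_1$ changes its law in total variation by at most $\mathbb E[s/2R]=s/(2d\sigma)$.

Take $s=d\sigma$. Every test between $0$ and $se_1$ then has an error probability of at least $1/4$. If $\kappa\le d/3$, universality would require both errors to be below $0.1$. ∎

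**Proof of Theorem 4.** Let $\nu$ be the law of $\mathcal M(0)$, and let $\psi_x\in L^2(\nu)$ be the square root of the density of $\mathcal M(x)$. By Cauchy–Schwarz, a test with both errors at most $\delta$ implies $\langle\psi_y,\psi_{y'}\rangle\le2\sqrt\delta$. The two-point purifier thus gives
$$\langle\psi_y,\psi_{y'}\rangle\le2\exp\Big(-\frac{\|y-y'\|^2}{16\kappa^2\sigma^2}\Big).\tag{7}$$
This also holds for $\|y-y'\|<3\kappa\sigma$, where the right side exceeds $1$. In particular, $\|\psi_{x+v}-\psi_x\|_{L^2}^2\ge1$ whenever $\|v\|=5\kappa\sigma$.

Robustness gives
$$\|\psi_{x+v}-\psi_x\|_{L^2}^2\le\mathrm{KL}(\mathcal M(x+v)\|\mathcal M(x))\le\|v\|^2/2\sigma^2.$$
So $\psi$ is a Lipschitz map into a Hilbert space, and it is differentiable almost everywhere. Let $Q_n(v)$ be the average of $\|\partial_v\psi_x\|_{L^2}^2$ over $x\in[-n,n]^d$. A subsequence converges to a quadratic form $Q$ with $Q(v)\le\|v\|^2/2\sigma^2$.

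For $\|v\|=5\kappa\sigma$ and almost every $x$,
$$1\le\|\psi_{x+v}-\psi_x\|_{L^2}^2\le\int_0^1\|\partial_v\psi_{x+tv}\|_{L^2}^2\,dt.$$
Averaging over the cubes gives $Q(v)\ge1$, since the boundary contribution vanishes. By homogeneity,
$$\frac{\|v\|}{5\kappa\sigma}\le\sqrt{Q(v)}\le\frac{\|v\|}{\sqrt2\,\sigma}\qquad\text{for all }v.$$
Hence $\beta\le5\kappa/\sqrt2\le4\kappa$. ∎

**Proof of Theorem 5.** Put $\tau=16\beta\sigma$, and let $\mathcal P$ be weakly $\tau$-robust. Fix a resolution $\xi>0$. We extract a codebook from $\mathcal P$ and decode onto it. All balls are closed.

*The codebook.* Let $\rho(y)$ be the least positive integer multiple of $\xi$ such that the ball $B_y$ of radius $\rho(y)$ about $y$ satisfies $\Pr[\mathcal P(y)\in B_y]\ge0.9$. For $k=1,2,\dots$ in turn, add to $\mathcal C$ a maximal set of points with $\rho(y)=k\xi$, subject to
$$\|y-y'\|>2\rho(y)+2\rho(y')\qquad\text{for all distinct }y,y'\in\mathcal C.\tag{8}$$
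Bounded sets contain finitely many codewords, and the balls $B_y$ for $y\in\mathcal C$ are disjoint. By maximality, every $x$ has a codeword within distance $4\rho(x)$.

*The denoiser.* For each unordered pair of codewords $y,y'$, fix a norm-one functional $f$ with $f(y'-y)=\|y'-y\|$. Given the observation $w$, say that $y'$ beats $y$ if $f(w-y)>\|y'-y\|/2$. Otherwise $y$ beats $y'$. Put
$$\Delta(y)=\sup\{\|y-y'\|:y'\text{ beats }y\},\qquad \sup\emptyset=0.$$
Any two codewords satisfy $\|y-y'\|\le\max(\Delta(y),\Delta(y'))$. So the sublevel sets of $\Delta$ are finite. The denoiser outputs the first minimizer $\hat y$ of $\Delta$ in a fixed enumeration of $\mathcal C$.

*The error.* Fix $x$ and $t$ with $\delta:=\Pr[\|\mathcal P(x)-x\|>t]\le0.1$, and put $u=t+\xi$. Then $\rho(x)\le u$, so some $y\in\mathcal C$ has $\|x-y\|\le4u$.

Consider a codeword $y'$ with $s=\|y'-y\|>16u$. We have $\|x-y\|<s/4$, and (8) gives $\rho(y')<s/2$. Every point of $B_{y'}$ is therefore at distance more than $s/4>t$ from $x$. In particular, $\Pr[\mathcal P(x)\in B_{y'}]\le0.1$. Since $\|x-y'\|\le5s/4$, Lemma 1 gives
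$$\Pr[\mathcal P(x)\in B_{y'}]\ge e^{-8s^2/\tau^2}.$$

Now let $w=x+\sigma G$. Orient the functional of the pair so that $f(y'-y)=s$. For $y'$ to beat $y$, we need $f(\sigma G)\ge s/4$. Since $|f(v)|\le\beta|v|$, this Gaussian variable has standard deviation at most $\beta\sigma=\tau/16$. Thus
$$\Pr[y'\text{ beats }y]\le e^{-8s^2/\tau^2}\le\Pr[\mathcal P(x)\in B_{y'}].$$

The balls $B_{y'}$ in question are disjoint and lie outside the ball of radius $t$ about $x$. Summing over $y'$ gives $\Pr[\Delta(y)>16u]\le\delta$. On the complementary event, $\Delta(\hat y)\le\Delta(y)\le16u$. Then $\|\hat y-y\|\le16u$, and $\|\hat y-x\|\le20(t+\xi)$.

*Removing the resolution.* Consider the denoisers that satisfy (4), for all admissible $x$ and $t$, with $20(t+\xi)$ in place of $Lt$. They form a nonempty closed set, and these sets decrease as $\xi\downarrow0$. By compactness they have a common element. That element satisfies (4) with $L=20$. ∎

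**Proof of Corollary 2.** For all $x$ and $t$, Theorem 5 implies
$$\Pr[\|\mathcal D(x+\sigma G)-x\|>20t]\le10\Pr[\|\mathcal P(x)-x\|>t],$$
because the inequality is trivial when (4) does not apply. Integrating over $t$ gives the first claim.

Let $Y=X+\sigma G$. The pairs $(X,Y)$ and $(X',Y)$ have the same law. The triangle inequality gives
$$\Pr[\|X'-X\|>40t]\le2\Pr[\|\mathcal D(Y)-X\|>20t],$$
and the second claim follows. ∎

## Appendix D: Extension to Single-Radius $\ell_p$-norm Robustness

**Theorem 6.** There is a universal $c>0$ such that, for $1\le p\le\infty$, every weakly $\sigma$-robust and $\kappa$-universal mechanism for $\ell_p$ has $\kappa\ge c\,d^{|1/2-1/p|}$.

**Proof.** Define $\psi_x$ as in the proof of Theorem 4. Inequality (7) still holds. Let $r\le\sigma$ be the radius of robustness. A step of length at most $r$ moves $\psi$ by at most $r/(\sqrt2\,\sigma)$. Using $\lfloor\sigma/r\rfloor$ steps, we get $\langle\psi_x,\psi_{x'}\rangle\ge3/4$ whenever $\|x-x'\|_p\le\sigma/2$.

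Fix $a>0$. For $v\in\mathbb Z^d$, average $\langle\psi_x,\psi_{x+av}\rangle$ over $x\in a\{-n,\dots,n\}^d$. Along a subsequence, these averages converge for every $v$ to a positive definite function $\varphi$ with $\varphi(0)=1$. By Herglotz's theorem, $\varphi(v)=\mathbb E\cos\langle\theta,v\rangle$ for a random $\theta\in[-\pi,\pi]^d$. We have $\varphi(v)\ge3/4$ if $a\|v\|_p\le\sigma/2$, and for all $v$,
$$\varphi(v)\le2\exp\Big(-\frac{a^2\|v\|_p^2}{16\kappa^2\sigma^2}\Big).\tag{9}$$

*Case $p\ge2$.* Take $a=\sigma d^{-1/p}/2$. Let $V$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then
$$\tfrac34\le\mathbb E\varphi(V)=\mathbb E\prod_i\cos^2(\theta_i/2)\le\mathbb Ee^{-|\theta|^2/4}.$$
For $k=\lfloor\sqrt d\rfloor$,
$$1-\frac1d\sum_i\cos(k\theta_i)\le2\min(1,|\theta|^2/4)\le3.2\,(1-e^{-|\theta|^2/4}).$$
Taking expectations shows that $\varphi(ke_i)\ge0.2$ for some $i$. By (9), $ak\le4\kappa\sigma\sqrt{\log10}$. Hence $\kappa\ge c\,d^{1/2-1/p}$.

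*Case $p\le2$.* Take $a=\sigma/2$, so that $\mathbb E\cos\theta_i\ge3/4$ for each $i$. Let $V$ have independent coordinates, each a difference of two independent Poisson variables of mean $1/2$. By Jensen's inequality,
$$\mathbb E\varphi(V)=\mathbb E\exp\Big(-\sum_i(1-\cos\theta_i)\Big)\ge e^{-d/4}.$$
Each $V_i$ is nonzero with probability greater than $1/2$. By Hoeffding's inequality, $V$ has at least $d/8$ nonzero coordinates except with probability $e^{-9d/32}$. By (9),
$$2\exp\Big(-\frac{(d/8)^{2/p}}{64\kappa^2}\Big)\ge e^{-d/4}-e^{-9d/32}\ge0.03\,e^{-d/4}.$$
Thus $(d/8)^{2/p}\le320\kappa^2d$, which gives $\kappa\ge c\,d^{1/p-1/2}$. ∎
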